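# Segmenting Two Hyperplanes in General Position: A Lower Bound for Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xia proved that nondegenerate samples determine their minimal subspace segmentation, even for heavily intersected subspaces, once the sample size passes a small polynomial threshold. We show that no increase of that threshold makes their guarantee efficient. The lower bound already holds for two perpendicular hyperplanes of $\mathbb R^r$, under the promise that any $r$ samples are linearly independent unless they all lie on the same hyperplane. Assuming the randomized Satisfiability Hypothesis, no algorithm with running time $r^{O((\log r)^{0.03})}$ beats random guessing by a constant on all such inputs, however many samples it is given. The same holds for any fixed number of subspaces of codimension up to $r^{1-\epsilon}$. In contrast, $O(r^2)$ random samples from the two hyperplanes can be segmented in polynomial time. The hard samples have exactly the same ranks on all subsets as random samples, so no condition on ranks can separate the two cases.

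**Keywords:** Subspace learning · Hyperplane clustering · General position · Computational lower bound · Boolean functions

## 1 Introduction

Subspace segmentation takes vectors lying in a union of $K$ unknown linear subspaces and asks which vectors share a subspace. It is used to separate moving objects in videos and to group facial images. The task becomes harder as the subspaces overlap, and hyperplanes overlap as much as distinct subspaces can.

The classical algorithms pay for overlap in different ways. RANSAC needs only linear general position, but its running time is exponential in the dimension [2]. Low-rank representation [3] and sparse subspace clustering [4] run in polynomial time, and their guarantees require independent or well-separated subspaces. Generalized principal component analysis (GPCA, [5]) allows any overlap and pays in samples. Given $\binom r2$ random samples from each of two hyperplanes of $\mathbb R^r$, exactly one quadric passes through all of them. Linear algebra finds this quadric, and its gradient at a sample is normal to the hyperplane containing that sample.

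Zhang and Xia [1] replaced randomness with deterministic conditions on the ranks of the samples. They defined the minimal subspace segmentation (MSS) and proved that it is the only partition with a small sum of ranks, provided that the samples are nondegenerate and each subspace has about $K$ times as many samples as dimensions. Their algorithms minimize a nonconvex function and are not guaranteed to find this partition. The success of GPCA suggests that a larger sample might close the gap, at least for $K=2$. This raises three issues.

(1) Sample size. Does some polynomial number of nondegenerate samples make the MSS computable in polynomial time?

(2) Nondegeneracy. If not, does a stronger condition on ranks suffice?

(3) Accuracy. If exact recovery is too much to ask, can a good partition be found?

Under a standard complexity hypothesis, the answer to all three is negative. Our contributions are as follows.

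1. We prove that, for every fixed $K\ge2$ and every sample size, time $r^{O((\log r)^{0.03})}$ is not enough to beat random guessing on samples that satisfy all the conditions of [1]. Such an algorithm would decide 3SAT formulas of size $s$ in randomized time $2^{O(s^{0.998})}$ (Theorem 4).

2. The hard samples have the rank function of random samples, and their subspaces have mutually orthogonal complements (Proposition 1 and Theorem 3). Hence no condition on ranks or angles that is met by random samples from these subspaces can exclude them.

3. The reduction must produce far more samples than dimensions, and it must place them in exact general position on subspaces that it does not know. For this purpose we construct a map of $8^h$ inputs and degree $7^h$ whose interactions survive every restriction (Theorem 1). We then show that random tests built from this map detect every linear functional that does not come from a satisfying assignment (Theorem 2).

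The lower bound is conditional and superpolynomial. We do not prove NP-hardness, and we do not match the exponential cost of RANSAC.

Section 2 defines the promised inputs and the hypothesis. Sections 3 and 4 develop the two tools, and Section 5 constructs the samples. Section 6 proves the lower bound and compares it with earlier work.

## 2 Regular Samples and Their Minimal Segmentation

### 2.1 Regular Sample Sets

We recall the terminology of [1]. A set $Y$ of vectors is *nondegenerate* if each subset $Y'$ has rank $\min\{|Y'|,\operatorname{rank}Y\}$. A partition of $X$ into $X_1,\dots,X_K$ is an *MSS* if each $X_k$ is nondegenerate and linearly dependent, and the spans $\mathcal S_k$ are distinct. (The additional pure segment allowed in [1] will not occur.) The partition is *intersected nondegenerately* if, for every $k$ and every $X'\subseteq X\setminus X_k$, the image of $X_k$ modulo $\operatorname{span}X'$ is zero or nondegenerate.

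Write $n_k=|X_k|$, $d_k=\dim\mathcal S_k$, $d=\sum_kd_k$ and $d_{\min}=\min_kd_k$, and let
$$d_{\rm int}=\max_{k\ne j}\dim(\mathcal S_k\cap\mathcal S_j),\qquad d_0=\max_k\dim\Big(\mathcal S_k\cap\sum_{j\ne k}\mathcal S_j\Big).$$
Let $\mathcal J(K,d,d_{\min})$ be the set of partitions into $K$ pieces, each of size greater than $d_{\min}$, whose ranks sum to at most $d$. Theorem 5 of [1] states that this set contains only the index partition $J^*$ of the MSS, provided that the MSS is intersected nondegenerately, no sample lies in two of the subspaces, and
$$d_{\rm int}<d_{\min},\qquad d_0\le d_{\min},\qquad n_k>d_k+(K-1)d_0\quad\text{for all }k.\tag{1}$$
As in [1], the error of a partition $J$ of $n$ samples is
$$\operatorname{ErrParti}(J)=1-\max_\pi\frac1n\sum_k|J_{\pi(k)}\cap J_k^*|,$$
where $\pi$ ranges over permutations. Random guessing has error about $1-1/K$.

We promise the algorithm considerably more than these conditions.

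**Definition 1.** Let $1\le c\le r/2$. A list $X$ of $n$ vectors in $\mathbb Z^r$, with entries of at most $r^2$ bits, is *regular with codimension $c$* if it has a partition $X_1,\dots,X_K$ such that

(a) $X_k$ lies in a subspace $\mathcal S_k$ of dimension $r-c$, and the complements $\mathcal S_k^\perp$ are mutually orthogonal;

(b) $n_k\ge(K+1)r$ and $|n_k/n-1/K|\le r^{-1/3}$ for all $k$;

(c) any $r$ samples, at most $r-c$ of them from each $X_k$, are linearly independent.

**Proposition 1.** *If $X$ is regular, then every $Y\subseteq X$ satisfies*
$$\operatorname{rank}Y=\min\Big\{r,\ \sum_k\min\{|Y\cap X_k|,\,r-c\}\Big\}.\tag{2}$$
*Independent samples with densities on the same subspaces also satisfy (2) almost surely. The partition $\{X_k\}$ is an MSS that meets all the conditions above, and $\mathcal J(K,d,d_{\min})=\{J^*\}$.*

*Proof.* The right side of (2) is an upper bound for any samples from these subspaces. Conversely, $Y$ has a subset of that size with at most $r-c$ samples from each segment. Since $K(r-c)\ge r$, this subset extends to $r$ samples with the same restriction, and they are independent by (c). A minor that is nonzero for one choice of samples is nonzero for almost every choice, which proves the claim on random samples.

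By (2), each $X_k$ is nondegenerate and spans $\mathcal S_k$, and no other sample lies in $\mathcal S_k$. For $Y\subseteq X_k$ and $X'\subseteq X\setminus X_k$, the image of $Y$ modulo $\operatorname{span}X'$ has rank
$$\operatorname{rank}(Y\cup X')-\operatorname{rank}X'=\min\{|Y|,\ r-c,\ r-\operatorname{rank}X'\}.$$
Thus the intersection is nondegenerate. Moreover $d_{\rm int}=r-2c$ and $d_0\le d_{\min}=r-c$, so (1) holds. Finally, a piece with more than $r-c$ samples has rank at least $r-c$, with equality only if it lies in one segment. A rank sum of at most $K(r-c)$ therefore forces $J=J^*$. ∎

### 2.2 The Complexity Hypothesis

The size of a 3SAT formula is its number of variables plus its number of clauses. We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [6].

**Hypothesis SH.** *For no $\delta>0$ does a bounded-error randomized algorithm decide 3SAT formulas of size $s$ in time $2^{O(s^{1-\delta})}$.*

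The stronger Exponential Time Hypothesis was refuted in 2026 by slightly subexponential algorithms, which do not contradict SH. See [7] for a discussion.

We reduce from Subset Sum. An instance is an integer affine form $\ell$ with coefficients of $N^{O(1)}$ bits, and the task is to find a zero of $\ell$ on $\{0,1\}^N$. The next lemma is standard.

**Lemma 1.** *A 3SAT formula of size $s$ reduces in polynomial time to a Subset Sum instance with $N\le2s$. Given an instance $\ell$, one can draw in polynomial time an instance $\ell'$ whose zeros are zeros of $\ell$ and which, if $\ell$ has a zero, has exactly one zero with probability $\Omega(N^{-2})$.*

*Proof.* Give each clause two new variables $\xi',\xi''$ and require that the sum of its literals minus $1+\xi'+\xi''$ be zero. This expression lies in $[-3,2]$. Multiply the $j$th expression by $10^j$ and add them.

For the second claim, draw $w_1,\dots,w_N$ uniformly from $\{1,\dots,2N\}$ and $w_0$ uniformly from $\{0,\dots,2N^2\}$. Put $\ell'=(2N^2+1)\ell+\sum_iw_i\xi_i-w_0$. Its zeros are the zeros of $\ell$ with weight $\sum_iw_i\xi_i=w_0$. By the isolation lemma [8], a nonempty subset of $\{0,1\}^N$ has a unique element of minimum weight with probability at least $1/2$. That weight equals $w_0$ with probability $1/(2N^2+1)$. ∎

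## 3 Stable Maps of Low Degree

### 3.1 Stability under Restriction

Let $\Sigma$ be a finite set and $g:\Sigma^A\to\mathbb R$. Let $E_a$ average over the $a$th input, and put $C_a=I-E_a$ and $C_T=\prod_{a\in T}C_a$. The Efron–Stein components $g_B=C_B\prod_{a\notin B}E_a\,g$ satisfy
$$g=\sum_Bg_B,\qquad C_Tg=\sum_{B\supseteq T}g_B,\qquad |g_B|\le2^{|B|}\max|g|.\tag{3}$$
The component $g_B$ depends only on the inputs in $B$ and has mean zero in each of them.

**Definition 2.** Let $\mathcal B$ be a family of subsets of $[A]$ that is closed under taking subsets. A map $G:\Sigma^A\to W$ is *stable with family $\mathcal B$* if, for every nonconstant $\phi:W\to\mathbb R$ and every nonempty $T\subseteq[A]$, the following hold.

(a) If $T\notin\mathcal B$, then $C_T(\phi\circ G)=0$.

(b) If $T\in\mathcal B$, then for every assignment of the inputs outside $T$, the function $C_T(\phi\circ G)$ is not identically zero in the inputs of $T$.

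Thus a set of inputs either never interacts, or it interacts whatever the other inputs are. A sum over an abelian group is stable with the family of all subsets. We need a family of small sets that still contains every singleton.

### 3.2 A Map of Eight Inputs

We start from the sort function of Ambainis [9]. Take four inputs indexed by $(i,j)\in\{1,2\}^2$, each a pair of signs $(\alpha_{ij},\beta_{ij})$. Put $p_i=\alpha_{i1}\alpha_{i2}$ and $q_j=\beta_{1j}\beta_{2j}$, and define
$$S=\tfrac12(p_1q_1+p_1q_2+p_2q_1-p_2q_2).$$
Exactly one of $q_1+q_2$ and $q_1-q_2$ is nonzero, so $S\in\{\pm1\}$.

**Lemma 2.** *The map $S$ is stable with the family of all proper subsets of its four inputs.*

*Proof.* Every function of a sign is affine, so it suffices to consider $S$ itself. The term $p_iq_j$ depends only on row $i$ and column $j$, so it misses one input. This gives (a).

Let $T$ be nonempty and proper. Choose $(i,j)$ so that $T$ is contained in the union of row $i$ and column $j$, and meets both. If $|T|=1$, take the element of $T$. Otherwise take the position diagonally opposite to an input outside $T$.

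After the inputs outside $T$ are assigned, $p_iq_j$ becomes a signed monomial that involves every input of $T$. It contains an $\alpha$ from row $i$ and a $\beta$ from column $j$, so no other term cancels it. The operator $C_T$ keeps exactly the monomials that involve every input of $T$. This gives (b). ∎

To iterate, we need outputs larger than one bit. We obtain them by letting $S$ select between two sums.

**Lemma 3.** *For every finite abelian group $W$ there is a map $F:(W\times\{\pm1\}^2)^8\to W$ that is stable with the family of all proper subsets of $[8]$. It sends the uniform distribution to the uniform distribution.*

*Proof.* Divide the inputs into a first and a second half. Let $S_1,S_2$ be the values of $S$ on the signs of the two halves. Let $w_1,w_2$ be the sums of the $W$-parts of the two halves. Define $F=w_1$ if $S_1S_2=1$, and $F=w_2$ otherwise. The output is uniform, and
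$$\phi\circ F=\frac{1+S_1S_2}{2}\,\phi(w_1)+\frac{1-S_1S_2}{2}\,\phi(w_2).$$
The first term depends on the second half only through $S_2$, so it is a sum of functions that each miss an input. The same holds for the second term with the halves exchanged. This gives (a).

Let $T$ be nonempty and proper, with parts $T_1,T_2$ in the two halves. Exchanging the halves if necessary, we may assume that $T_1\neq\emptyset$ and that $T_2$ is not the whole second half. The exchange only changes the sign of $S_1S_2$ in what follows.

Assign the inputs outside $T$. Let $C'$ center the $W$-part of every input in $T_1$. Since $C'C_{T_1}=C'$, it suffices to show that $C'C_{T_2}(\phi\circ F)$ is nonzero. If $\bar\phi$ denotes the mean of $\phi$, then
$$C'C_{T_2}(\phi\circ F)=(\phi(w_1)-\bar\phi)\cdot C_{T_2}\frac{1+S_1S_2}{2}.$$
The two factors depend on disjoint variables, and the first is not identically zero. If $T_2\neq\emptyset$, the second is $\frac12S_1C_{T_2}S_2$, which is not identically zero by Lemma 2. If $T_2=\emptyset$, then Lemma 2 for a single input of $T_1$ shows that $S_1$ takes both values. So the second factor takes the value $1$. ∎

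### 3.3 Composition

**Theorem 1.** *Let $W$ be a finite abelian group and $h\ge0$. Put $A=8^h$, $D=7^h$ and $\Sigma=W\times\{\pm1\}^{2h}$. There is an explicit map $G:\Sigma^A\to W$ with uniform output that is stable with a family $\mathcal B_h$. This family contains all singletons, and its members have size at most $D$.*

*Proof.* For $h=0$ take the identity. Given the map $G'$ for height $h$ and the group $W'=W\times\{\pm1\}^2$, let $G=F(G',\dots,G')$ on eight disjoint blocks of inputs. Let $\mathcal B_{h+1}$ consist of the sets $T$ whose parts $T_1,\dots,T_8$ in the blocks all belong to $\mathcal B_h$ and are not all nonempty. Only stability needs a proof.

Fix a nonempty $T$ and an assignment of the inputs outside $T$. Put $U=\{i:T_i\neq\emptyset\}$. The assignment fixes the inputs of $F$ outside $U$. For $i\in U$, let $\iota_i$ send $\psi:W'\to\mathbb R$ to the restriction of $C_{T_i}(\psi\circ G')$ under the assignment. This linear map annihilates constants, so
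$$C_T(\phi\circ G)=\Big(\bigotimes_{i\in U}\iota_i\Big)\,C_U(\phi\circ F),$$
where both sides are restricted by the assignment.

If $T\notin\mathcal B_{h+1}$, then either $U=[8]$ or some $\iota_i$ is zero, and the right side vanishes. If $T\in\mathcal B_{h+1}$, then $C_U(\phi\circ F)$ is nonzero by Lemma 3 and has mean zero in each input of $U$. Each $\iota_i$ is injective on functions of mean zero, by the stability of $G'$. A tensor product of injective linear maps is injective, so the right side is nonzero. ∎

## 4 Detection of Linear Functionals

### 4.1 Random Tests

Let $G$, $A$, $D$, $\Sigma$ and $\mathcal B=\mathcal B_h$ be given by Theorem 1 with $W=\mathbb Z_K$. Fix a positive integer $\mu$ and put $R=D\mu|\mathcal B|$. Let $Z=Z_1\times\dots\times Z_A$, where each $Z_a$ is an interval of at least $R$ integers starting at $0$. We write $Z_B$ and $z_B$ for the coordinates in $B$.

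We use three spaces of real functions on $Z$.

- $\mathcal P$ consists of the polynomials of degree less than $R$ in each variable.
- $\mathcal F_B$ consists of the functions that are arbitrary in $z_B$ and are polynomials of degree less than $R$ in each other variable.
- $\mathcal F=\sum_{B\in\mathcal B}\mathcal F_B$.

For $u\in Z_B$, let $\mathbf 1_u$ be the indicator of $z_B=u$. Then $\mathcal F_B=\sum_{u\in Z_B}\mathbf 1_u\mathcal P$.

A *table* $b$ assigns an independent uniform entry $b_a(y)\in\Sigma$ to every $a\in[A]$ and $y\in Z_a$. Write $b(u)=(b_a(u_a))_a$. Fix a nonconstant $\phi:W\to\mathbb R$ and put $g=\phi\circ G$. The associated *test* is
$$f(z)=g(b(z))=\sum_{B\in\mathcal B}\ \sum_{u\in Z_B}g_B(b(u))\,\mathbf 1_u(z).\tag{4}$$
In particular $f\mathcal P\subseteq\mathcal F$.

Our aim is to show that a linear functional on $\mathcal F$ almost never annihilates $f\mathcal P$ unless it is a combination of evaluations on a small grid. The probability estimate comes from the following form of the footprint bound [10].

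**Lemma 4.** *Let $\omega_1,\dots,\omega_\mu$ be independent and uniform in $\Sigma^t$, where $t\ge1$. Let each $\Phi_i:\Sigma^t\to\mathbb R$ be nonzero with mean zero in each input. Let each $\Psi_i$ be a sum of functions of fewer than $t$ of the $\mu t$ entries of $\omega$. Then*
$$\Pr[\Phi_i(\omega_i)=\Psi_i(\omega)\text{ for all }i]\le(1-|\Sigma|^{-t})^\mu.$$

*Proof.* Say that a function has degree at most $j$ if it is a sum of functions of at most $j$ entries. For each $i$, choose a basis of the functions of $\omega_i$ that contains $\Phi_i$ and consists of Efron–Stein components. Give a component on a set $B$ the weight $|B|$. Form products with one factor from each basis. The products of total weight at most $j$ span the functions of degree at most $j$.

On the solution set, a product of weight $j$ with a factor $\Phi_i$ agrees with a function of degree at most $j-1$, obtained by substituting $\Psi_i$. By induction on $j$, the functions on the solution set are spanned by the products with no factor $\Phi_i$. Hence the set has at most $(|\Sigma|^t-1)^\mu$ elements. ∎

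### 4.2 Isolation by Interpolation

Fix a linear functional $L$ on $\mathcal F$. A tuple $u\in Z_B$ with $B\in\mathcal B$ is *active* if $L(\mathbf 1_um)\neq0$ for some $m\in\mathcal P$.

Consider nonempty *lists* $\Lambda_a\subseteq Z_a$ of size at most $R$. A coordinate $u_a$ is *unlisted* if $u_a\notin\Lambda_a$. Let $\Pi_a$ replace the dependence of a function on $z_a$ by its interpolating polynomial on $\Lambda_a$, of degree less than $|\Lambda_a|$. For a point $y$ of a grid $\Lambda_U=\prod_{a\in U}\Lambda_a$, let $\delta_y\in\mathcal P$ be the Lagrange polynomial in $z_U$ that is $1$ at $y$ and $0$ on the rest of the grid.

**Lemma 5.** *Suppose that every active tuple has at most $t$ unlisted coordinates. Let $T\in\mathcal B$ have size $t$, and let all coordinates of $v\in Z_T$ be unlisted. Put $U=\{a\notin T:T\cup\{a\}\in\mathcal B\}$ and $\Pi=\prod_{a\in U}\Pi_a$.*

*(a) If $T\subseteq B\in\mathcal B$ and $p\in\mathcal F_B$, then $L(\mathbf 1_vp)=L(\mathbf 1_v\Pi p)$.*

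*(b) If $v$ extends to an active tuple, then there are $\lambda\neq0$, a point $y\in Z$ with $y_T=v$, and a polynomial $m\in\mathcal P$ not depending on $z_T$, with the following property. Whenever $T\subseteq B\in\mathcal B$ and $u\in Z_B$ extends $v$,*
$$L(\mathbf 1_um)=\begin{cases}\lambda,&u=y_B,\\0,&\text{otherwise.}\end{cases}$$

*Proof.* Let $a\in B\setminus T$. The function $\mathbf 1_v(p-\Pi_ap)$ lies in $\mathcal F_B$ and vanishes when $z_a\in\Lambda_a$. It is therefore a sum of terms $\mathbf 1_um_u$ in which $u\in Z_B$ has at least $t+1$ unlisted coordinates. These tuples are inactive, so $L(\mathbf 1_vp)=L(\mathbf 1_v\Pi_ap)$.

Apply this for all $a\in B\setminus T$, which is a subset of $U$. The resulting function lies in $\mathcal F_T$, and hence in $\mathcal F_{T\cup\{a\}}$ for every $a\in U$. The same step therefore applies to the remaining elements of $U$. This proves (a).

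For (b), choose $B$ and $p\in\mathcal F_B$ with $L(\mathbf 1_vp)\neq0$. We have
$$\mathbf 1_v\Pi p=\sum_{y'\in\Lambda_U}\mathbf 1_v\,\delta_{y'}\,p(v,y',\cdot),$$
where $p(v,y',\cdot)\in\mathcal P$ depends only on the coordinates outside $T\cup U$. By (a), $L$ has a nonzero value $\lambda$ on one of these terms. For that $y'$ put $m=\delta_{y'}\,p(v,y',\cdot)$, and extend $(v,y')$ arbitrarily to a point $y\in Z$.

Now let $u$ be as in the statement. Then $\mathbf 1_v\Pi(\mathbf 1_um)$ equals $\mathbf 1_vm$ if $u=y_B$, and is zero otherwise. Another application of (a) completes the proof. ∎

### 4.3 The Detection Theorem

Let $\ell(z)=\sum_a\ell_a(z_a)$ be a sum of functions of single coordinates. Since $\mathcal B$ contains all singletons, $\ell\mathcal P\subseteq\mathcal F$.

**Theorem 2.** *Suppose that $\ell$ has exactly one zero $z^*$ on $Z$. Let $L$ be a linear functional on $\mathcal F$ such that $L(\ell\mathcal P)=0$ and*
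$$\Pr_b[L(f\mathcal P)=0]>\exp(-\mu|\Sigma|^{-D}).\tag{5}$$
*Then $L$ is a scalar multiple of evaluation at $z^*$.*

*Proof.* We may assume $L\ne0$. Start with the lists $\Lambda_a=\{0\}$. Let $t\le D$ be the largest number of unlisted coordinates of an active tuple, and suppose that $t\ge1$. Call $v\in Z_T$ a *leader on $T$* if $|T|=t$ and $v$ is the unlisted part of an active tuple. Such a set $T$ belongs to $\mathcal B$.

We claim that no $T$ has $\mu$ leaders $v^1,\dots,v^\mu$ that differ pairwise in every coordinate. Suppose that it does. Condition on all entries of $b$ except the $\mu t$ entries of $\omega_i=b(v^i)$ for $1\le i\le\mu$, which we call free.

Let $\lambda_i,y^i,m_i$ be given by Lemma 5(b) for $v^i$. Put $\Gamma=\prod_{a\in T}\{v^1_a,\dots,v^\mu_a\}$, and let $\eta_i$ be the Lagrange polynomial of $v^i$ on $\Gamma$. Since $\mu\le R$ and $m_i$ does not depend on $z_T$, we have $\eta_im_i\in\mathcal P$. By (4),
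$$L(f\eta_im_i)=\sum_{B\in\mathcal B}\ \sum_{u\in Z_B}g_B(b(u))\,L(\mathbf 1_u\eta_im_i).$$
A term depends on fewer than $t$ free entries unless $B\supseteq T$ and $u_T\in\Gamma$. Among the latter terms, the factor $\eta_i$ removes all those with $u_T\neq v^i$. Lemma 5(b) then leaves only the terms with $u=y^i_B$. By (3), their sum is
$$\lambda_i\sum_{B\supseteq T}g_B(b(y^i_B))=\lambda_i\,(C_Tg)\big(\omega_i,\ b(y^i_{[A]\setminus T})\big)=:\Phi_i(\omega_i).$$
The entries $b(y^i_{[A]\setminus T})$ have been fixed. By stability, $\Phi_i$ is nonzero whatever their values are, and it has mean zero in each input. Lemma 4 now bounds the conditional probability of $L(f\mathcal P)=0$ by $(1-|\Sigma|^{-t})^\mu\le\exp(-\mu|\Sigma|^{-D})$. This contradicts (5) and proves the claim.

For each $T$, take a maximal family of leaders that differ pairwise in every coordinate, and add all their coordinates to the lists. By maximality, every leader now has a listed coordinate, so $t$ decreases. By the claim, each list grows by at most $(\mu-1)|\mathcal B|$ elements. After at most $D$ repetitions we reach $t=0$, and the lists have size at most $R$ throughout.

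Apply Lemma 5(a) with $T=\emptyset$, so that $U=[A]$. It gives
$$L(p)=\sum_{y\in\Lambda_{[A]}}p(y)L(\delta_y)\qquad\text{for all }p\in\mathcal F.$$
Taking $p=\ell\delta_y$ yields $\ell(y)L(\delta_y)=0$. Hence only $y=z^*$ can contribute. ∎

## 5 Construction of Hard Samples

### 5.1 Choice of Parameters

Fix $K\ge2$ and $\epsilon>0$. Logarithms are to base two unless stated otherwise, and $N$ tends to infinity. In Section 4 take
$$h=\lfloor\log_{64}N\rfloor,\qquad\mu=3N|\Sigma|^D,\qquad\text{and put}\qquad r=2^{\lceil N^{0.968}\rceil}.$$
Then
$$A\le N^{1/2},\qquad N<64A^2,\qquad D\le N^{0.468},\qquad AD=56^h\le N^{0.9679}.$$
Since $|\mathcal B|\le(A+1)^D$ and $|\Sigma|=K4^h$, both $\log|\mathcal B|$ and $\log R$ are $O(hD)$.

Let $\ell$ be a Subset Sum instance in $N'$ variables, where $N^{0.99}\le N'\le N$, with coefficients of $N^{O(1)}$ bits and exactly one zero. Divide the variables into $A$ groups whose sizes differ by at most one. Read the $a$th group as the binary expansion of $z_a\in Z_a$. Then $\ell$ has the form required in Theorem 2, and we call its zero $z^*$.

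Each group has at least $\lfloor N^{0.49}\rfloor$ variables, so $|Z_a|\ge R$ for large $N$. Each group has at most $64A$ variables, so
$$\log\dim\mathcal F\le\log|\mathcal B|+64AD+A\log R=O(hAD)=o(\log r).\tag{6}$$
As coordinates on $\mathcal F$ we use the coefficients of the monomials $\prod_az_a^{j_a}$ with $j_a<|Z_a|$ and $\{a:j_a\ge R\}\in\mathcal B$.

### 5.2 Generation and Regularity

Let $1\le c\le r^{1-\epsilon}$ and $2K(K+1)r\le n\le2^N$. Let $V$ be the direct sum of $Kc$ copies of $\mathcal F$, indexed by $(k,l)\in\mathbb Z_K\times[c]$. By (6), its dimension $r_0$ satisfies $2Kr_0\le r$ for large $N$. Put $Q=2^{\lceil2r\log n\rceil}$.

The $n$ samples are generated independently, each in three steps.

1. Draw a table $b$. For $k\in\mathbb Z_K$, let $f_k(z)$ be $0$ if $G(b(z))=k$ and $1$ otherwise.
2. Draw polynomials $m_{kl},m'_{kl}\in\mathcal P$ with independent uniform coefficients in $[Q]$. Define $y\in V$ by
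$$y_{kl}=f_km_{kl}+\ell m'_{kl}.$$
3. Append $r-r_0$ independent uniform entries from $[Q]$ to the coordinates of $y$, and clear denominators.

The *label* of the sample is $G(b(z^*))$, which is uniform in $\mathbb Z_K$. Define
$$V_k=\{y\in V:y_{kl}(z^*)=0\text{ for all }l\},\qquad\mathcal S_k=V_k\oplus\mathbb R^{r-r_0}.$$
A sample with label $k$ lies in $\mathcal S_k$, because $f_k(z^*)=\ell(z^*)=0$.

**Theorem 3.** *The samples can be generated in time $nr^{O(1)}$ without knowledge of $z^*$. With probability $1-o(1)$, they form a regular set with codimension $c$ whose segments are the label classes.*

*Proof.* The set $\Sigma^A$ has size $r^{o(1)}$, so the components in (4) can be tabulated directly. The sum (4) has $r^{o(1)}$ terms. For each term, $\mathbf 1_um$ is the product of $m(u,\cdot)$ and univariate Lagrange polynomials on sets of size $r^{o(1)}$. The product $\ell m'$ is expanded in the same way. This gives the running time, and the entries have at most $\log Q+r^{o(1)}\le r^2$ bits.

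Each $\mathcal S_k$ has codimension $c$, and the complements $\mathcal S_k^\perp$ are supported on disjoint sets of coordinates. This is Definition 1(a). Part (b) follows from Hoeffding's inequality. We prove part (c) in four steps, each of which concerns the vectors before denominators are cleared.

*Step 1.* Let $L$ be a linear functional on $V$ that does not vanish on $V_\kappa$. We show that
$$\Pr[\text{the label is }\kappa\text{ and }L(y)=0]\le2n^{-3}.\tag{7}$$
Given $b$, the value $L(y)$ is a linear form in the coefficients drawn from $[Q]$. If this form is nonzero, it vanishes with probability at most $1/Q\le n^{-3}$.

Suppose that, with probability greater than $\exp(-3N)$, the label is $\kappa$ and the form is zero. Then each component $L_{kl}$ of $L$ annihilates $\ell\mathcal P$ and satisfies (5) for the test $f_k$. By Theorem 2, $L_{kl}(p)=\lambda_{kl}\,p(z^*)$ for some scalar $\lambda_{kl}$. Take one table with label $\kappa$ for which the form is zero. For $k\neq\kappa$ it gives $0=L_{kl}(f_k)=\lambda_{kl}$. Thus $L$ vanishes on $V_\kappa$, a contradiction. Since $\exp(-3N)\le n^{-3}$, (7) follows.

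*Step 2.* With probability $1-o(1)$, any $2r_0$ of the vectors $y$ with a common label $\kappa$ span $V_\kappa$.

Fix $\kappa$ and $2r_0$ indices, and reveal their samples in order. Call an index bad if its label is $\kappa$, the earlier vectors with label $\kappa$ span a proper subspace of $V_\kappa$, and its vector lies in that subspace. By (7), an index is bad with conditional probability at most $2n^{-3}$. If all the labels are $\kappa$ and the vectors do not span $V_\kappa$, then at least $r_0$ indices are bad. A union bound gives total failure probability at most
$$Kn^{2r_0}\,2^{2r_0}(2n^{-3})^{r_0}=K(8/n)^{r_0}=o(1).$$

*Step 3.* With probability $1-o(1)$, for every $\kappa$, any $c$ of the vectors $y$ with labels other than $\kappa$ are independent modulo $V_\kappa$.

Given the tables, the images of these vectors in $V/V_\kappa$ are the vectors $(m_{\kappa l}(z^*))_{l\in[c]}$. Their determinant is a nonzero polynomial of degree $c$ in the random coefficients. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $j$ vanishes on independent uniform elements of $[Q]$ with probability at most $j/Q$. The total failure probability is at most $Kn^cc/Q=o(1)$.

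*Step 4.* Assume that the events of Steps 2 and 3 hold. Take $r$ samples, at most $r-c$ with each label. Some label $\kappa$ occurs at least $r/K\ge2r_0$ times, and at least $c$ of the samples have other labels. Hence their vectors $y$ span $V$. The determinant of the $r$ samples is therefore a nonzero polynomial, of degree at most $r$, in the appended entries. The probability that any such determinant vanishes is at most $n^rr/Q=o(1)$. ∎

## 6 The Lower Bound

### 6.1 Decoding an Inaccurate Partition

A partition slightly better than guessing does not reveal the subspaces directly. It does reveal a short list of candidates for part of $z^*$, by an orthogonality argument of the kind used in list decoding. Let $b^1,\dots,b^n$ be the tables of the samples, let $J^*$ be the partition by labels, and fix $\gamma>0$.

**Lemma 6.** *With probability $1-o(1)$ over the tables, the following holds. From the tables and any $K$-partition $J$ with $\operatorname{ErrParti}(J)\le1-1/K-\gamma$, one can compute in time $nr^{O(1)}$ a list of $2^{O(hD)}$ pairs $(T,v)$, with $T\ne\emptyset$ and $v\in Z_T$, one of which satisfies $v=z^*_T$.*

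*Proof.* Let $g^k$ be the indicator of $G=k$. Its mean is $1/K$. For nonempty $T\in\mathcal B$ and $v\in Z_T$, put
$$\psi_{k,T,v}(b)=2^{-D}g^k_T(b(v))\in[-1,1],\qquad\theta=\frac{\gamma}{K|\mathcal B|2^D}.$$
List $(T,v)$ if $\frac1n\sum_{i\in J_j}\psi_{k,T,v}(b^i)\ge\theta$ for some $j$ and $k$.

For the best permutation $\pi$, the error bound and (3) give
$$\gamma\le\frac1n\sum_k\sum_{i\in J_{\pi(k)}}\Big(g^k(b^i(z^*))-\frac1K\Big)=2^D\sum_k\ \sum_{\emptyset\ne T\in\mathcal B}\ \frac1n\sum_{i\in J_{\pi(k)}}\psi_{k,T,z^*_T}(b^i).$$
Hence some pair $(T,z^*_T)$ is listed.

For $v\ne v'$, the product $\psi_{k,T,v}\psi_{k,T,v'}$ has mean zero, because some table entry occurs in only one factor. By Hoeffding's inequality, its average over the $n$ tables exceeds $\theta^2/2$ with probability at most $\exp(-n\theta^4/8)$. Here $n\ge r$ and $1/\theta=r^{o(1)}$, and there are $r^{o(1)}$ such products. So with probability $1-o(1)$, none of these averages exceeds $\theta^2/2$.

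If $s$ values of $v$ pass the threshold for the same $j,k,T$, the Cauchy–Schwarz inequality then gives $s^2\theta^2\le s+s^2\theta^2/2$. Thus $s\le2/\theta^2$, and the list has at most $2K^2|\mathcal B|/\theta^2=2^{O(hD)}$ members. ∎

### 6.2 Hardness for Every Sample Size

**Theorem 4.** *Fix $K\ge2$ and $\epsilon,\gamma>0$. Let $c(r)$ and $n(r)$ be integer functions, computable in time $r^{O(1)}$, with*
$$1\le c(r)\le r^{1-\epsilon},\qquad n(r)\ge2K(K+1)r.$$
*Suppose that a randomized algorithm runs in time $2^{O((\log r)^{1.03})}$ and has the following guarantee for all large $r$. On every regular set of $n(r)$ samples in $\mathbb R^r$ with $K$ segments and codimension $c(r)$, it outputs with probability at least $1/2$ a labeling whose partition $J$ satisfies*
$$\operatorname{ErrParti}(J)\le1-1/K-\gamma.$$
*Then Subset Sum with $N$ items can be solved in randomized time $2^{O(N^{0.998})}$, and SH is false.*

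*Proof.* Choose $h$ and $r$ from $N$ as in Section 5.1, and keep them fixed. Since $0.968\cdot1.03<0.998$, the algorithm runs in time $2^{O(N^{0.998})}$. It outputs $n(r)$ labels, so $n(r)$ obeys the same bound. In particular $n(r)\le2^N$ for large $N$.

Given a Subset Sum instance, first apply the isolation step of Lemma 1. While more than $N^{0.99}$ variables remain, perform the following round.

1. Generate the samples of Section 5 for the current instance.
2. Run the algorithm, stopping it at its time bound.
3. Compute the list of Lemma 6. Abandon the attempt if the list is empty.
4. Choose a pair $(T,v)$ uniformly from the list, and substitute $v$ for the variables in the groups of $T$.

When at most $N^{0.99}$ variables remain, try all their assignments. Accept only if this produces a zero of the original instance. Thus an instance without a zero is never accepted.

Suppose that the current instance has exactly one zero. By Theorem 3 and Lemma 6, with probability at least $1/3$ the list has $2^{O(hD)}$ members and contains a correct pair. So the substitution is correct with probability $2^{-O(hD)}$. In that case the new instance again has exactly one zero.

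Each round fixes at least one group, which is at least a $1/(2A)$ fraction of the remaining variables. Hence there are $O(A\log N)$ rounds. If the original instance has a zero, an attempt succeeds with probability at least
$$\Omega(N^{-2})\cdot2^{-O(hDA\log N)}\ge2^{-O(N^{0.968})}.$$
One attempt takes time $2^{O(N^{0.998})}$, and $2^{O(N^{0.968})}$ independent attempts give bounded error. The statement on SH follows from Lemma 1. ∎

Taking $K=2$ and $c=1$ gives the result announced in the abstract. By Proposition 1, we also obtain the following limit on the theory of [1].

**Corollary 1.** *Assume SH, and fix $K\ge2$ and any polynomial $p$. Suppose that the conditions of [1, Theorem 5] hold and that, in addition, $n_k\ge p(r)$ for all $k$. Even so, no randomized polynomial-time algorithm finds the unique element of $\mathcal J(K,d,d_{\min})$. This remains true after adding any condition that depends only on the subspaces and on the ranks of subsets, and that holds almost surely for sufficiently many random samples from hyperplanes with orthogonal normals, where "sufficiently many" is polynomial in $r$.*

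*Proof.* Apply Theorem 4 with $c=1$ and a sufficiently large polynomial $n(r)$. The input length is polynomial in $r$. By Proposition 1, regular sets satisfy the conditions of [1] and have the same rank function as random samples. ∎

The first optimization model of [1] minimizes over $\mathcal J(K,d,d_{\min})$. Thus even finding a feasible point of that model is hard.

### 6.3 Comparison with Related Work

The closest earlier hardness result we know is that of Yi, Caramanis and Sanghavi [11], who reduce Subset Sum to noiseless mixed regression with two components. Lauer [12] proves a related result for switching regression. These are NP-hardness results, so their assumption is weaker than ours, but they make no promise of general position. The instance of [11] has only about twice as many samples as dimensions, which is below the threshold (1). Repeating its samples would violate nondegeneracy. Theorem 4 provides general position, every sample size and hardness of weak recovery at the same time.

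Hardt and Moitra [13] study the recovery of one subspace among outliers. Under a condition like Definition 1(c), they recover it in polynomial time when its share of the samples exceeds its share of the dimension. Their hardness result concerns a gap problem without that promise. Bhaskara, Chen, Perreault and Vijayaraghavan [14] go below this threshold by taking tensor powers of randomly perturbed samples. For two balanced hyperplanes, Theorem 4 shows that the randomness used by such algebraic methods, including GPCA, cannot be replaced by linear general position and oversampling.

Several ideas in the proof have precedents. Composing a small function to separate degree from sensitivity, and thereby to obtain low-rank matrices without large constant submatrices, goes back to Nisan and Wigderson [15]. The iterated sort function was used by Ambainis [9] and by O'Donnell et al. [16]. Disjoint top monomials were used for anticoncentration by Razborov and Viola [17]. Multiplying constraints by auxiliary polynomials is the idea behind moment relaxations, which Guruswami, Ren and Tang [18] use to obtain rank gaps. Our argument additionally requires the stability of Definition 2, because every unintended hyperplane must be excluded, including those that do not come from any assignment.

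## 7 Conclusion

The conditions of Zhang and Xia identify the minimal subspace segmentation from few samples. Under SH, they do not make it efficiently computable from any polynomial number of samples, even for two hyperplanes and even approximately. A polynomial-time guarantee for such heavily intersected subspaces must use information beyond ranks and angles, such as the distribution of the samples or the polynomial equations that they satisfy.

Two questions remain open. The first is the true complexity of segmenting many regular samples from two hyperplanes, which lies between our quasi-polynomial lower bound and the exponential cost of RANSAC. The second concerns conditioning. Our samples are in exact general position, but we give no useful lower bound on their nonzero minors. We do not know whether a quantitative form of nondegeneracy permits efficient segmentation.
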